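# The Cost of Global Optimality in General and Simultaneously Diagonalizable Quadratically Constrained Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a quadratic function of $n$ variables over a ball, subject to $m$ quadratic equalities or inequalities, without assuming strong duality. Suppose first that all the Hessians are given in diagonal form. We show that, up to an error $\varepsilon$ in the objective and the constraints, the problem reduces to about $n^{\lceil m/2\rceil}$ problems on subspaces of polylogarithmic dimension. For reductions valid for all right-hand sides, this exponent is optimal for every $m$. We obtain a Las Vegas algorithm whose time, for fixed $m$ and $\delta>0$, is $n^{\lceil m/2\rceil+\delta}$ times a polynomial in the bit length of the coefficients and in $\log(1/\varepsilon)$. It is almost linear for two constraints. Under the randomized Strong Exponential Time Hypothesis, we prove two lower bounds. The coefficient $1/2$ cannot be lowered by an algorithm whose time bound is, like ours, uniform in $m$. For general Hessians and each fixed $m\ge3$, the exponent is at least $m$, even for testing the global optimality of a given KKT point.

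**Keywords** Karush–Kuhn–Tucker conditions · Simultaneous diagonalization · Quadratic optimization · Computational complexity

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60

## 1 Introduction

We consider a nonconvex quadratic problem with $n$ variables, $m$ quadratic constraints and a ball as geometric constraint. Flores-Bazán and Mastroeni [11] show that, for equality constraints and suitable geometric sets, a Karush–Kuhn–Tucker (KKT) point $\bar x$ is globally optimal exactly when the Hessian of the Lagrangian is positive semidefinite on $K-\bar x$, where $K$ is the feasible set. For simultaneously diagonalizable Hessians they show, under a constraint qualification, that the natural convex relaxation is exact if and only if strong duality holds. Other exactness conditions for diagonal or separable problems are given in [3, 5, 6, 16–18]. Two questions remain when there is a duality gap: how much does it cost to recognize a global minimizer, and does simultaneous diagonalizability still help?

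For fixed $m$ the problem can be solved in polynomial time, by the work of Barvinok [2], Grigoriev and Pasechnik [12] and Bienstock [4]. The bound of [12] is $n^{O(m)}$, with an unspecified constant. For a linear objective and $k$ generic quadratic equations, Safey El Din and Schost [24] obtain $n^{2k+4}$ up to logarithmic factors. Two constraints can be handled by eigenvalue problems whose order is proportional to $n^2$ [25]. A method that lists all complex KKT points of a generic problem with $k$ equations must list about $n^k$ of them [21]. We know of no better exponent for diagonal Hessians, and of no earlier lower bound on the exponent in terms of $m$. The hardness results in [1, 15] take the number of variables as the parameter.

In this paper we show that diagonal Hessians halve the exponent. Up to a small error in the objective and the constraints, a diagonal problem can be solved in time about $n^{\lceil m/2\rceil}$, with polylogarithmic dependence on the accuracy and with no regularity assumption. Under the Strong Exponential Time Hypothesis (SETH), general Hessians require about $n^m$ for each fixed $m\ge3$. Under the same hypothesis, the coefficient $1/2$ is optimal among diagonal algorithms that are uniform in $m$.

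The algorithm comes from the first- and second-order conditions. The second-order condition confines the multiplier to points that violate only $O(m)$ of $n$ linear inequalities. This region is covered by about $n^{\lceil m/2\rceil}$ simplices. On each simplex, the first-order condition places the minimizer close to a subspace of very small dimension.

The paper is arranged as follows. Section 2 fixes the computational model and collects the tools. Section 3 proves the lower bound for general Hessians. Section 4 reduces a diagonal problem to small subspaces, for an arbitrary constraint cone. Section 5 derives the algorithm and proves the corresponding lower bound.

## 2 Preliminary Results

We consider the problem
$$\mu:=\inf\{f(x):\ g(x)\in-P,\ x\in C\},\qquad C:=\{x\in\mathbb R^n:\ \|x\|^2\le R\},\tag{1}$$
where $m\ge1$, $g=(g_1,\dots,g_m)$ and
$$f(x):=\tfrac12x^\top Ax+a^\top x+\alpha,\qquad g_i(x):=\tfrac12x^\top B_ix+b_i^\top x+\beta_i ,$$
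with $A$ and $B_i$ symmetric. Unless stated otherwise, $P=\{0\}^s\times\mathbb R^{m-s}_+$ for some $0\le s\le m$. The feasible set is $K$, and $\mu=+\infty$ if $K=\emptyset$. The ball is not counted among the $m$ constraints.

All data are integers and $R\ge1$. The input includes an integer $L\ge2$ such that $n$, $m$, $R$ and the absolute values of all coefficients are at most $2^L$. We set $\varepsilon:=2^{-L}$, so that a higher accuracy is requested by increasing $L$.

A point $x$ is *$\varepsilon$-feasible* if $\|x\|^2\le R+\varepsilon$ and $g(x)$ is within $\varepsilon$ of $-P$ in the maximum norm. As in [4], to *solve* (1) means to return one of the following:

- a rational $\varepsilon$-feasible point $x$ with $f(x)\le\mu+\varepsilon$;
- the correct statement that $K=\emptyset$.

Time is counted in bit operations on a random access machine. A Las Vegas algorithm is always correct, and its time is bounded in expectation.

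**Lemma 2.1** ([12, Theorem 1.2 and Remark 1.3]) *Consider $k$ quadratic inequalities $q_i(u)\le0$ in $N$ variables, with integer coefficients of bit length at most $\tau$. In time $(N+k)^{O(k)}\tau^{O(1)}$ one can decide whether they have a solution and, if so, compute a rational point within distance $2^{-\tau}$ of a solution.*

The cited theorem is applied here to the zero set of $\sum_i(q_i(u)+s_i^2)^2$.

**Lemma 2.2** *Let $Q\subset\mathbb R^d$ be a nonempty polytope defined by $F$ inequalities, at most $d$ of which are active at any point. Then $Q$ is covered by the convex hulls of at most $2\,d!\,F^{\lfloor d/2\rfloor}$ tuples of $d+1$ vertices. These tuples can be listed with $(dF)^{O(d)}$ arithmetic operations.*

*Proof* The polytope is simple and $d$-dimensional. By the Upper Bound Theorem [20], it has at most $2F^{\lfloor d/2\rfloor}$ vertices. Each vertex ends exactly $d!$ chains of faces $Q=Q^0\supset Q^1\supset\dots\supset Q^d$ with $\dim Q^k=d-k$.

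Choose a vertex $v(Q')$ in every nonempty face $Q'$, and associate with each chain the tuple $(v(Q^0),\dots,v(Q^d))$. Every point of a face $Q'$ of positive dimension lies on a segment joining $v(Q')$ to a point of a facet of $Q'$. By induction, the convex hulls of the tuples cover $Q$. Vertices and faces are found by examining all sets of at most $d$ inequalities. □

We use SETH [13] in its randomized form. It states that there is no $\delta>0$ such that, for every $\omega$, satisfiability of CNF formulas with $\nu$ variables and clauses of width $\omega$ can be decided in time $O(2^{(1-\delta)\nu})$ with error probability at most $1/3$. By the sparsification lemma [14], it is equivalent to consider only formulas with at most $c\nu$ clauses, for all constants $\omega$ and $c$. Our lower bounds apply to algorithms with error probability at most $1/3$, and hence to Las Vegas algorithms.

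## 3 The General Case

**Theorem 3.1** *Assume SETH, and fix $m\ge3$, $\delta>0$ and $c>0$. No algorithm solves (1) in time $O(n^{m-\delta}L^c)$.*

*This remains true when $P=\{0\}^m$, $L=O(\log n)$, and the input includes a local minimizer $\bar x$ with $\nabla f(\bar x)=0$. In that time one cannot even distinguish the case where $\bar x$ is globally optimal from the case $\mu\le f(\bar x)-\frac12$.*

*Proof* Consider a CNF formula of fixed width with $\nu$ variables and $\kappa-1$ distinct clauses, so that $\kappa$ is polynomial in $\nu$. After adding unused variables, split the variables into $m$ groups of size $\lceil\nu/m\rceil$. Number the assignments of each group by $1,\dots,N$, where $N:=2^{\lceil\nu/m\rceil}$.

Let $I_0:=\{(1,i):0\le i\le N\}$. For $1\le r<\kappa$, let $I_r$ consist of $(1,0)$ and of all pairs $(j,i)$ such that assignment $i$ of group $j$ satisfies clause $r$. Let $I$ be the disjoint union of the sets $I_r$, and write $j(q),i(q)$ for the components of $q\in I$. For $y,w_1,\dots,w_m\in\mathbb R^I$ and $u\in\mathbb R^m$, set
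$$F:=\kappa\sum_{l=1}^m\|w_l\|^2-\|u\|^2+\sum_{q\in I}\big(w_{j(q),q}-i(q)y_q\big)^2+\sum_{r=0}^{\kappa-1}\Big(\sum_{q\in I_r}y_q-1\Big)^2,$$
$$G:=\sum_{q\in I_0,\ i(q)\ge1}y_q^2,\qquad \Gamma:=16\kappa|I|,\qquad\Theta:=12\,\Gamma\kappa^2mN^2 .$$
The instance has variable $x:=(y,w/\Theta,u/\Theta)$ and
$$R:=\kappa,\qquad f:=\Gamma F-G,\qquad g_l:=(w_l^\top y-u_l)/\Theta,\quad l=1,\dots,m,$$
with equality constraints. Here $n\le N\nu^{O(1)}$, and the coefficients with respect to $x$ are integers bounded by a polynomial in $n$.

Define $\bar x$ by $w=0$, $u=0$, $y_q=1$ if $i(q)=0$, and $y_q=0$ otherwise. This point is feasible, $f(\bar x)=0$ and $\nabla f(\bar x)=0$.

Suppose that
$$\|y\|^2\le\kappa,\qquad u_l=w_l^\top y,\quad l=1,\dots,m,\tag{2}$$
and put $t:=u/\kappa$. Then
$$\kappa\|w_l-t_ly\|^2=\kappa\|w_l\|^2-2u_l^2+u_l^2\|y\|^2/\kappa\le\kappa\|w_l\|^2-u_l^2 .$$
Using $\xi^2+\zeta^2\ge\frac12(\xi-\zeta)^2$, we obtain
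$$F\ge\frac12\sum_{q\in I}\big(t_{j(q)}-i(q)\big)^2y_q^2+\sum_r\Big(\sum_{q\in I_r}y_q-1\Big)^2.\tag{3}$$
If $|t_1|\le\frac12$, then (3) gives $G\le8F$, and so $f\ge0$. In particular, $\bar x$ is a local minimizer.

*Unsatisfiable formulas.* Let (2) hold with $|t_1|>\frac12$. For each $j$, choose an element of $\{1,\dots,N\}$ nearest to $t_j$. The resulting assignment violates some clause $r$. Hence $|t_{j(q)}-i(q)|\ge\frac12$ for all $q\in I_r$. With $S:=\sum_{q\in I_r}y_q$, (3) yields
$$F\ge\frac{S^2}{8|I|}+(S-1)^2\ge\frac1{16|I|}.$$
Thus $\Gamma F\ge\kappa\ge G$. We conclude that $f\ge0$ whenever (2) holds, so $\bar x$ is globally optimal.

*Satisfiable formulas.* Let $\hat t\in\{1,\dots,N\}^m$ encode a satisfying assignment. Choose in each $I_r$ a pair of the form $(j,\hat t_j)$, and let $\hat y$ be the indicator vector of these $\kappa$ elements. With $\theta:=1-1/\Theta$, take
$$y=\theta\hat y,\qquad w_l=\theta\hat t_l\hat y,\qquad u_l=\theta^2\kappa\hat t_l .$$
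The equations hold, and $\|x\|^2\le\theta^2\kappa+2\kappa^2mN^2/\Theta^2\le\kappa$. Moreover,
$$F=\kappa^2\|\hat t\|^2(\theta^2-\theta^4)+\frac{\kappa}{\Theta^2}\le\frac{3\kappa^2mN^2}{\Theta}=\frac1{4\Gamma},\qquad G=\theta^2\ge\frac34 .$$
Hence $\mu\le-\frac12$.

Finally, every $\varepsilon$-feasible point lies within $n^{O(1)}\varepsilon$ of a point satisfying (2): shrink $y$ if necessary and recompute $u$. The Lipschitz constant of $f$ on the relevant region is $n^{O(1)}$. We may therefore choose $L=O(\log n)$ so that $\varepsilon\le\frac18$ and, for an unsatisfiable formula, $f\ge-\frac14$ at every $\varepsilon$-feasible point. Solving (1) then decides satisfiability.

We may assume $\delta\le1$. The instance is written in time $n^2\nu^{O(1)}$, and $m-\delta\ge2$. The total time would be $2^{(1-\delta/m)\nu}\nu^{O(1)}$ for every width, which contradicts SETH. □

**Remark 3.2** Since $\nabla f(\bar x)=0$, the point $\bar x$ is a KKT point with zero multipliers. It is globally optimal exactly when $A$ is positive semidefinite on $K-\bar x$. Theorem 3.1 is thus a lower bound for testing the second-order condition of [11, Proposition 3.3]. Splitting the Boolean variables into groups is a standard device; see, e.g., [22].

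## 4 Simultaneously Diagonalizable Problems

Suppose that one orthonormal matrix diagonalizes $A,B_1,\dots,B_m$. The corresponding change of variables preserves $C$. We assume that it has been carried out, and that the conventions of Sect. 2 refer to the resulting data:
$$A=\operatorname{diag}(\gamma_{01},\dots,\gamma_{0n}),\qquad B_i=\operatorname{diag}(\gamma_{i1},\dots,\gamma_{in}).$$
We call such an instance *diagonal*. Set
$$d:=m+1,\qquad p:=\lfloor d/2\rfloor=\lceil m/2\rceil,\qquad g_d(x):=\|x\|^2,\qquad\hat g:=(g_1,\dots,g_d),$$
so that $\gamma_{dj}=2$.

Fix $\delta\in(0,\frac12]$. A quantity is *moderate* if it is at most $L^{(m/\delta)^c}$ for an absolute constant $c$. A product of $(m/\delta)^{O(1)}$ moderate quantities is again moderate. Constants in $O(\cdot)$ are absolute in this section.

We first perturb the diagonal of $A$. Put $\bar n:=n+2d$ and
$$\rho:=2^{5L+7},\qquad Z_0:=d!\,2^{dL},\qquad Z:=4(d+1)Z_0\bar n^d,\qquad\pi_j:=\sum_{k=0}^d(Zj)^k .$$
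Let $\sigma$ and $\eta$ be the largest integer powers of $2$ such that $\sigma\pi_{\bar n}\le\varepsilon/(RZ)$ and $\eta\le\sigma/Z$. All these numbers have $O(d^2L)$ bits. For $\lambda\in\mathbb R^d$ and $1\le j\le n$, define
$$D_j(\lambda):=\gamma_{0j}+\sum_{i=1}^d\lambda_i\gamma_{ij}+\sigma\pi_j,\qquad E_j(\lambda):=a_j+\sum_{i=1}^m\lambda_ib_{ij}.$$
For $1\le i\le d$, define also
$$D_{n+i}(\lambda):=\rho+1+\lambda_i+\sigma\pi_{n+i},\qquad D_{n+d+i}(\lambda):=\rho+1-\lambda_i+\sigma\pi_{n+d+i}.$$
The box $Q:=\{\lambda:D_j(\lambda)\ge\eta,\ n<j\le\bar n\}$ contains $[-\rho,\rho]^d$. On $Q$, all the functions $|D_j|$ are bounded by a number $M=2^{O(L)}$.

**Lemma 4.1** *For every $\lambda\in\mathbb R^d$, at most $d$ indices $j\le\bar n$ satisfy $|D_j(\lambda)|\le\eta$.*

*Proof* Take $d+1$ distinct indices. By Cramer's rule there is a nonzero integer vector $z$, supported on them, with $|z_j|\le Z_0$ and $\sum_jz_j\nabla D_j=0$. Then $\sum_jz_jD_j(\lambda)$ equals an integer plus $\sigma\sum_jz_j\pi_j$, and the latter term has absolute value at most $\frac14$.

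Now $\sum_jz_j\pi_j=\sum_{k=0}^dZ^ks_k$, where the integers $s_k:=\sum_jz_jj^k$ satisfy $|s_k|\le Z/4$. They are not all zero, by the Vandermonde determinant. Hence $\sum_jz_j\pi_j$ is a nonzero integer, and $|\sum_jz_jD_j(\lambda)|\ge\sigma$. Since $(d+1)Z_0\eta<\sigma$, one of the $d+1$ values $|D_j(\lambda)|$ exceeds $\eta$. □

The next result gives first- and second-order conditions without any constraint qualification.

**Proposition 4.2** *For every $\bar x\in C$ there exist $y\in\mathbb R^n$ and $\lambda\in Q$ such that:*

- (a) $f(y)\le f(\bar x)+\varepsilon/2$ *and* $\|\hat g(y)-\hat g(\bar x)\|\le\varepsilon/2$;
- (b) $D_j(\lambda)y_j+E_j(\lambda)=0$ *for* $j=1,\dots,n$;
- (c) $D_j(\lambda)<\eta$ *for at most $2d$ indices $j$.*

*Proof* With $H:=2^{2L+1}$, we have $|f(x)|\le H(1+\|x\|^2)$ for all $x$. Therefore
$$\Psi(x):=f(x)+\frac\sigma2\sum_{j=1}^n\pi_jx_j^2+\frac\rho2\|\hat g(x)-\hat g(\bar x)\|^2$$
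is coercive. Let $y$ be a global minimizer and put $\vartheta:=\|\hat g(y)-\hat g(\bar x)\|$. From $\Psi(y)\le\Psi(\bar x)$ we get
$$f(y)+\frac\rho2\vartheta^2\le f(\bar x)+\frac\varepsilon2 .$$
Since $\|y\|^2\le R+\vartheta$, it follows that $\rho\vartheta^2\le10HR(1+\vartheta)$. If $\vartheta>\varepsilon/2$, this gives $\rho<60HR/\varepsilon^2$, which is false. This proves (a).

Set $\lambda:=\rho(\hat g(y)-\hat g(\bar x))\in Q$. The equation $\nabla\Psi(y)=0$ is (b). Moreover,
$$\nabla^2\Psi(y)=\operatorname{diag}\big(D_1(\lambda),\dots,D_n(\lambda)\big)+\rho\sum_{i=1}^d\nabla g_i(y)\nabla g_i(y)^\top$$
is positive semidefinite. The last sum has rank at most $d$, so at most $d$ of the numbers $D_j(\lambda)$ are negative. Together with Lemma 4.1, this proves (c). □

We now cover the multipliers allowed by (c). Set $\Lambda:=6d^2L$ and $S_0:=(2d+1)\Lambda$. For $J\subseteq\{1,\dots,n\}$, let
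$$X_J(\lambda):=\{j\in J:D_j(\lambda)<\eta\}.$$

**Lemma 4.3** *There is a moderate number $S$ with the following property. Given $J$ and an integer $1\le r\le|J|/S_0$, one can compute a family $\mathcal T$ of at most $Sr^p$ tuples of $d+1$ points of $Q$, of moderate bit length, such that:*

- (a) *every $\lambda\in Q$ with $|X_J(\lambda)|\le2d$ lies in $\operatorname{co}T$ for some $T\in\mathcal T$;*
- (b) *for every $T\in\mathcal T$, the set $J_T:=\bigcup_{v\in T}X_J(v)$ has at most $|J|/r$ elements.*

*The expected time is $|J|\,r^{O(d)}$ times a moderate factor.*

*Proof* Form disjoint sets $Y_1,\dots,Y_{2d+1}\subseteq J$ as follows. Independently of the other indices, each $j\in J$ joins each one of them with probability $\phi:=\Lambda r/|J|$, and joins none with the remaining probability. Let
$$Q_k:=\{\lambda\in Q:\ D_j(\lambda)\ge\eta\ \text{ for all }j\in Y_k\}.$$

Every vertex of $Q_k$ is one of the at most $\bar n^d$ points determined by $d$ of the equations $D_j=\eta$. Call such a point $v$ bad if $|X_J(v)|>|J|/((d+1)r)$. A bad point belongs to $Q_k$ with probability at most
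$$(1-\phi)^{|X_J(v)|}\le e^{-\Lambda/(d+1)} .$$
Since $\bar n\le2^{L+2}$, we have $(2d+1)\bar n^de^{-\Lambda/(d+1)}\le\frac14$. By Markov's inequality, $\sum_k|Y_k|>4S_0r$ with probability at most $\frac14$. Thus, with probability at least $\frac12$, we have $\sum_k|Y_k|\le4S_0r$ and no $Q_k$ has a bad vertex. We check these two conditions, in this order, and repeat the sampling until they hold.

By Lemma 4.1, Lemma 2.2 applies to every nonempty $Q_k$. Let $\mathcal T$ consist of all the resulting tuples. The bounds on size and time follow, and so does (b). If $|X_J(\lambda)|\le2d$, then some $Y_k$ is disjoint from $X_J(\lambda)$. Hence $\lambda\in Q_k$, which proves (a). □

**Lemma 4.4** *Let $T=(v_0,\dots,v_d)$ be a tuple as in Lemma 4.3, and let $I\subseteq\{1,\dots,n\}$ be nonempty, with $D_j(v_k)\ge\eta$ for all $j\in I$ and all $k$. Let $\kappa=O(L)$ be a positive integer.*

*In time $|I|$ times a moderate factor, one can compute a matrix $V$ with rows indexed by $I$, a moderate number of columns, and dyadic entries of moderate bit length, with the following property. For every $\lambda\in\operatorname{co}T$, the vector $z:=(-E_j(\lambda)/D_j(\lambda))_{j\in I}$ lies within $(5/6)^\kappa\|z\|$ of the range of $V$.*

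*Proof* Let $\ell$ be the least integer with $2^{-\ell}(d+1)M\le\eta$. For $\theta'\in\{1,\frac12,\dots,2^{-\ell}\}^{d+1}$ and $j\in I$, let $\Delta_j$ be the least integer power of $2$ not smaller than $\sum_k\theta'_kD_j(v_k)$. Consider the following polynomials in $\lambda$, of degree at most $\kappa$:
$$\varphi_j(\lambda):=-\frac{E_j(\lambda)}{\Delta_j}\sum_{k=0}^{\kappa-1}\Big(1-\frac{D_j(\lambda)}{\Delta_j}\Big)^k .$$
The columns of $V$ are the coefficient vectors of $(\varphi_j)_{j\in I}$, taken over all $\theta'$. There are at most $(\ell+1)^{d+1}\binom{\kappa+d}{d}$ of them. Their entries are dyadic, of moderate bit length.

Now write $\lambda=\sum_k\theta_kv_k$ as a convex combination. Let $\theta'_k$ be the least admissible value not smaller than $\theta_k$, so that $\theta_k\le\theta'_k\le2\theta_k+2^{-\ell}$. Since $D_j(\lambda)\ge\eta$,
$$D_j(\lambda)\le\sum_k\theta'_kD_j(v_k)\le2D_j(\lambda)+\eta\le3D_j(\lambda).$$
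Hence $0\le1-D_j(\lambda)/\Delta_j\le\frac56$. The assertion follows from
$$\varphi_j(\lambda)=z_j\Big(1-\big(1-D_j(\lambda)/\Delta_j\big)^\kappa\Big).$$
□

**Theorem 4.5** *For a diagonal instance, a Las Vegas algorithm computes a family $\mathcal W$ of subspaces of $\mathbb R^n$ with the following property. For every $\bar x\in C$ there exist $W\in\mathcal W$ and $x\in W$ such that*
$$f(x)\le f(\bar x)+\varepsilon,\qquad|g_i(x)-g_i(\bar x)|\le\varepsilon,\quad i=1,\dots,m+1.\tag{4}$$
*Up to moderate factors, $\mathcal W$ has at most $n^{\lceil m/2\rceil}$ members and the expected time is $n^{\lceil m/2\rceil+\delta}$.*

*Each $W$ is the range of a matrix $V_W$ with a moderate number of columns and dyadic entries of moderate bit length. The algorithm returns the coefficients of $u\mapsto f(V_Wu)$ and $u\mapsto g_i(V_Wu)$. Any one matrix $V_W$ can be written out in time $n$ times a moderate factor.*

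*Proof* Let $h:=\lceil c_1d/\delta\rceil$, with $c_1$ a sufficiently large absolute constant, and let $r:=\lceil n^{1/h}\rceil$. We build a rooted tree whose nodes carry index sets. The root carries $\{1,\dots,n\}$, and a node carrying $J$ is a leaf if $|J|<2S_0$.

At any other node, apply Lemma 4.3 with $r_J:=\min\{r,\lfloor|J|/S_0\rfloor\}$. For each $T\in\mathcal T$, create a child carrying $J_T$. If $J\setminus J_T$ is nonempty, attach to the new edge the matrix given by Lemma 4.4 for $T$ and $I=J\setminus J_T$, extended by zero rows. Store with it the restrictions of $f$ and of the $g_i$ to its columns.

Along the path to a leaf, the sets $I$ and the set $J$ of the leaf partition $\{1,\dots,n\}$. Let $V_W$ consist of the columns attached to this path and of the unit vectors indexed by $J$. All the functions are separable, and different blocks of columns have disjoint supports. The restricted functions are therefore assembled from the stored blocks in moderate time per block.

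If $r_J<r$, then $|J|/r_J<2S_0$ and all the children are leaves. Otherwise the size of the index set drops by a factor of at least $r$. Hence the depth is at most $h$, and every $V_W$ has a moderate number of columns.

Give a node carrying $J$ the weight $\max\{|J|,1\}^p$. Its children have total weight at most
$$Sr_J^p\,(|J|/r_J)^p=S|J|^p .$$
The total weight of the tree is thus at most $(h+1)S^hn^p$, which is $n^p$ times a moderate factor. This bounds the number of leaves. The expected work at an internal node, including its outgoing edges, is $|J|r^{O(d)}$ times a moderate factor. Now $|J|\le|J|^p$, and $r^{O(d)}\le2^{O(d)}n^\delta$ by the choice of $c_1$. The time bound follows.

Finally, given $\bar x\in C$, take $y$ and $\lambda$ from Proposition 4.2. By Proposition 4.2(c) and Lemma 4.3(a), there is a path from the root to a leaf on which $\lambda\in\operatorname{co}T$ at every step. On each set $I$ of this path, Proposition 4.2(b) gives $y_j=-E_j(\lambda)/D_j(\lambda)$. By Lemma 4.4, the subspace of the leaf contains a point $x$ with $\|x-y\|\le(5/6)^\kappa\|y\|$.

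We have $\|y\|^2\le R+1$, and $f$ and the $g_i$ have Lipschitz constants $2^{O(L)}$ on the ball of radius $2\sqrt{R+1}$. For a suitable $\kappa=O(L)$, (4) follows from Proposition 4.2(a). □

The family $\mathcal W$ does not depend on $P$ or on the constants $\beta_i$. We therefore obtain a global optimality condition for arbitrary cone constraints.

**Corollary 4.6** *Consider a diagonal instance with an arbitrary cone $P$. Let $\mu_W$ be the infimum of $f$ over the $\varepsilon$-feasible points of $W$. Then $\min_{W\in\mathcal W}\mu_W\le\mu+\varepsilon$. In particular, a point $\bar x\in K$ with $f(\bar x)\le\mu_W$ for all $W\in\mathcal W$ satisfies $f(\bar x)\le\mu+\varepsilon$.*

*Proof* Apply (4) to the points of $K$. □

**Remark 4.7** Apart from the perturbation and the multiplier of the ball, the relaxation in [11, Sect. 5] uses the multipliers for which every $D_j$ is nonnegative. Proposition 4.2 shows that allowing $2d$ exceptions is enough to remove the duality assumption. Counting negative eigenvalues of the Hessian in this way is classical; see [23] for a sharper count with two constraints.

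Several other tools are borrowed. Lemmas 2.2 and 4.3 follow the random sampling method of Clarkson [8] and the shallow cuttings of Matoušek [19]. The perturbation is of the kind used in [10]. Expansions like the one in Lemma 4.4 are familiar in model reduction [9].

The exponent in Theorem 4.5 cannot be improved, for any $m$.

**Proposition 4.8** *Let $n=pN$ and $\varepsilon\le1/(10n^2)$. There is a diagonal instance, with coefficients at most $2n^2$, for which every family of subspaces of dimension at most $D$ with the property (4) has at least $\big(N/(2(p+1)D)\big)^p$ members.*

*Proof* Write $x=(y_1,\dots,y_p)$ with $y_j\in\mathbb R^N$. Take $R=p$ and $f(x)=\sum_{j,i}i^2y_{ji}^2$. As constraint functions take $\sum_ii\,y_{ji}^2$ for $j\le p$ and $\|y_j\|^2$ for $j<p$, adding the zero function if $m$ is even.

For $(i_1,\dots,i_p)\in\{1,\dots,N\}^p$, let the $j$th block of $\bar x$ be the $i_j$th unit vector. If $x$ satisfies (4), then $\big|\|y_j\|^2-1\big|\le p\varepsilon$ for every $j$, and
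$$\sum_{j,i}(i-i_j)^2y_{ji}^2=f(x)-2\sum_ji_j\sum_ii\,y_{ji}^2+\sum_ji_j^2\|y_j\|^2\le4n^2\varepsilon .$$
Thus $y_{j,i_j}^2\ge\frac12$ for every $j$, while $\|x\|^2\le p+1$.

If $x\in W$, the orthogonal projector onto $W$ therefore has diagonal entries at least $1/(2(p+1))$ at all the positions $(j,i_j)$. Its trace is at most $D$, so it has at most $2(p+1)D$ such entries. Hence one subspace serves at most $(2(p+1)D)^p$ of the $N^p$ tuples. □

## 5 The Complexity of Diagonal Problems

We return to the cone $P=\{0\}^s\times\mathbb R_+^{m-s}$.

**Theorem 5.1** *There are an absolute constant $c$ and a Las Vegas algorithm which, given $\delta\in(0,\frac12]$, solves every diagonal instance of (1) in expected time*
$$n^{\lceil m/2\rceil+\delta}\,L^{(m/\delta)^c}.$$

*Proof* Apply Theorem 4.5 with $L+2$ in place of $L$. For $W\in\mathcal W$ and an integer multiple $\tau$ of $\varepsilon/4$, consider the system
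$$f(V_Wu)\le\tau,\qquad V_Wu\ \text{ is }(\varepsilon/4)\text{-feasible}.\tag{5}$$
It consists of at most $2m+2$ quadratic inequalities, with a moderate number of variables and moderate bit length. By Lemma 2.1, it is decided in moderate time. Since $|f|\le2^{O(L)}$ at all $(\varepsilon/4)$-feasible points, $O(L)$ bisection steps find the least $\tau$ for which (5) is solvable, or show that there is none.

If there is none for every $W$, then $K=\emptyset$ by (4). Otherwise choose $W$ with the smallest $\tau$. By (4), $\tau\le\mu+\varepsilon/2$. Lemma 2.1 approximates a solution $u$ of (5) to a moderate number of bits, enough to change $f$ and $g_1,\dots,g_d$ by at most $\varepsilon/2$. We return the image of this approximation under $V_W$. □

**Corollary 5.2** *For each fixed $\delta>0$, diagonal problems with a ball constraint and at most two further quadratic equalities or inequalities can be solved in expected time $n^{1+\delta}L^{O(1)}$.*

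This covers the diagonal two-trust-region problem. It also covers the problem with two equalities of [11, Sect. 4], when that problem is diagonal and restricted to a ball. No assumption on the duality gap is needed.

We finally show that the coefficient of $m$ in Theorem 5.1 is optimal.

**Theorem 5.3** *Assume SETH, and let $0<\delta<\frac12$ and $c>0$. No algorithm solves all diagonal instances of (1) in time*
$$O\big(n^{(1/2-\delta)m+c}\,L^{m^c}\big).$$
*This holds even for $P=\{0\}^m$.*

*Proof* Consider a formula of fixed width $\omega\ge2$, with $\nu$ variables and $O(\nu)$ clauses, where $\nu$ is large. Constants in this proof may depend on $\omega$ and on the clause density. Set $\ell:=\lceil\log^2\nu\rceil$ and $k:=\ell^2$. By repeating clauses and literals, we may assume that every clause has exactly $\omega$ literals and that the clauses are indexed by
$$(r,q)\in\{1,\dots,\ell\}\times\{1,\dots,b\},\qquad b=O(\nu/\ell).$$

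*Arithmetic encoding.* Let $p_1,\dots,p_b$ be the first $b$ primes larger than $\ell$, and let $\Pi$ be their product. Each is at most $\nu^2$, so $\log\Pi=O(\nu/\log\nu)$. Choose integers $0\le e_q<\Pi$ congruent to $1$ modulo $p_q$ and to $0$ modulo the other primes.

For an assignment $\xi$, let $\chi_{srq}(\xi)$ be $1$ if literal $s$ of clause $(r,q)$ is false, and $0$ otherwise. Define
$$U_{sr}(\xi):=\sum_{q=1}^be_q\chi_{srq}(\xi),\qquad T(\xi):=\sum_{r=1}^\ell\prod_{s=1}^\omega U_{sr}(\xi).$$
Modulo $p_q$, the integer $T(\xi)$ is the number of false clauses with second index $q$. This number is at most $\ell<p_q$. Hence $\xi$ satisfies the formula if and only if $\Pi$ divides $T(\xi)$. Also $0\le T(\xi)\le\ell(b\Pi)^\omega=2^{o(\nu)}$. We build one instance for every multiple $\tau$ of $\Pi$ in this range.

*The instance.* After adding unused variables, split the Boolean variables into $k$ groups of size $\lceil\nu/k\rceil$. Number the assignments of each group by $1,\dots,N$, where $N:=2^{\lceil\nu/k\rceil}$. Each literal depends on a single group. Thus, if $\xi$ corresponds to $(i_1,\dots,i_k)$, we can write $U_{sr}(\xi)=\sum_ju_{srj}(i_j)$ with explicit integers $u_{srj}(i)$.

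The real variables are $y_{ji}$, $t_j$, $v_{sr}$ and, for $s\ge2$, $w_{sr}$ and $z_{sr}$. We write $z_{1r}$ for $v_{1r}$. We minimize
$$f:=\sum_{j=1}^k\Big(\sum_{i=1}^Ni^2y_{ji}^2-t_j^2\Big)$$
subject to
$$\sum_iy_{ji}^2=1,\qquad\sum_ii\,y_{ji}^2=t_j,\tag{6}$$
$$v_{sr}=\sum_{j,i}u_{srj}(i)\,y_{ji}^2,\tag{7}$$
$$w_{sr}=z_{s-1,r}+v_{sr},\qquad2z_{sr}=w_{sr}^2-z_{s-1,r}^2-v_{sr}^2\quad(s\ge2),\qquad\sum_rz_{\omega r}=\tau .\tag{8}$$
All the Hessians are diagonal, the coefficients are $2^{O(\nu)}$, and
$$m\le2k+3\omega\ell=(2+o(1))k,\qquad n\le2^{\nu/k}(\log\nu)^{O(1)}.$$

Under (6) we have $f=\sum_{j,i}(i-t_j)^2y_{ji}^2\ge0$. Equations (8) imply $z_{sr}=z_{s-1,r}v_{sr}$. If $T(\xi)=\tau$, taking $y_j$ to be the $i_j$th unit vector gives a solution of (6)–(8) with $f=0$. Choose $R=2^{O(\nu)}$ so that $C$ contains all such solutions. Then $\mu=0$ whenever $T(\xi)=\tau$ for some $\xi$.

Conversely, take an $\varepsilon$-feasible point with $f\le\varepsilon$. Its coordinates are $2^{O(\nu)}$, so (6) gives
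$$\sum_{j,i}(i-t_j)^2y_{ji}^2\le2^{O(\nu)}\varepsilon .$$
Let $i_j\in\{1,\dots,N\}$ be nearest to $t_j$, and let $\xi$ be the corresponding assignment. Then both $\sum_{i\ne i_j}y_{ji}^2$ and $|y_{j,i_j}^2-1|$ are at most $2^{O(\nu)}\varepsilon$. By (7), $|v_{sr}-U_{sr}(\xi)|\le2^{O(\nu)}\varepsilon$. The $\omega-1$ multiplications in (8) then give $|T(\xi)-\tau|\le2^{O(\nu)}\varepsilon$. The implied constants do not depend on $\varepsilon$. For a suitable $L=O(\nu)$ this error is less than $1$, so $T(\xi)=\tau$ and the formula is satisfiable.

*Running time.* We run the supposed algorithm for each $\tau$, and accept if some output is $\varepsilon$-feasible with $f\le\varepsilon$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $\frac23$. Since $m=O(\log^4\nu)$,
$$n^{(1/2-\delta)m+c}L^{m^c}\le2^{(1-2\delta)\nu+o(\nu)}.$$
There are $2^{o(\nu)}$ instances, each written in time $2^{o(\nu)}$. The total time is $O(2^{(1-\delta)\nu})$ for every width and density, which contradicts SETH. □

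**Remark 5.4** Packing many Boolean products into a few integer products by the Chinese remainder theorem is due to Williams [26] and was refined by Chen [7]. The use of two dimensions for each discrete choice, as in (6), has a counterpart in [15]. In the instances above, $m$ grows slowly with $n$. Theorem 5.3 therefore concerns bounds that are uniform in $m$, as the bound of Theorem 5.1 is. It does not give a lower bound on the time for an individual value of $m$.

## 6 Conclusions

Simultaneous diagonalizability remains useful when strong duality fails. For a diagonal problem on a ball with $m$ further quadratic constraints, the first- and second-order conditions reduce approximate global optimization to about $n^{\lceil m/2\rceil}$ small subproblems. This count is optimal among subspace reductions valid for all right-hand sides. Under SETH, the resulting algorithm has the optimal coefficient of $m$ in its exponent among algorithms uniform in $m$, while general Hessians require an exponent of at least $m$ for each fixed $m\ge3$.

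The results concern $\varepsilon$-feasible solutions, and the cost of finding the diagonalizing matrix is not included. We have not optimized the power of $L$, which is large, and we have not proved an upper bound matching Theorem 3.1.

## References

1. Ari, C., Hildebrand, R.: Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851 (2026)
2. Barvinok, A.I.: Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. **10**, 1–13 (1993)
3. Ben-Tal, A., den Hertog, D.: Hidden conic quadratic representation of some nonconvex quadratic optimization problems. Math. Program. **143**, 1–29 (2014)
4. Bienstock, D.: A note on polynomial solvability of the CDT problem. SIAM J. Optim. **26**, 488–498 (2016)
5. Burer, S., Ye, Y.: Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. Math. Program. **181**, 1–17 (2020)
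6. Chancelier, J.-P., De Lara, M.: Conditional infimum, hidden convexity and S-procedure. arXiv:2609.24661 (2026)
7. Chen, L.: On the hardness of approximate and exact (bichromatic) maximum inner product. Theory Comput. **16**(4), 1–50 (2020)
8. Clarkson, K.L.: A randomized algorithm for closest-point queries. SIAM J. Comput. **17**, 830–847 (1988)
9. Cohen, A., DeVore, R.: Approximation of high-dimensional parametric PDEs. Acta Numer. **24**, 1–159 (2015)
10. Emiris, I.Z., Canny, J.F.: A general approach to removing degeneracies. SIAM J. Comput. **24**, 650–664 (1995)
11. Flores-Bazán, F., Mastroeni, G.: First- and second-order optimality conditions for quadratically constrained quadratic programming problems. J. Optim. Theory Appl. **193**, 118–138 (2022)
12. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complexity **14**, 20–52 (2005)
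13. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
14. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
15. Knauer, C., König, S., Werner, D.: Fixed-parameter complexity and approximability of norm maximization. Discrete Comput. Geom. **53**, 276–295 (2015)
16. Kojima, M., Kim, S., Arima, N.: Separable QCQPs and their exact SDP relaxations. arXiv:2604.02968 (2026)
17. Locatelli, M.: Some results for quadratic problems with one or two quadratic constraints. Oper. Res. Lett. **43**, 126–131 (2015)
18. Locatelli, M.: KKT-based primal-dual exactness conditions for the Shor relaxation. J. Glob. Optim. **86**, 285–301 (2023)
19. Matoušek, J.: Reporting points in halfspaces. Comput. Geom. **2**, 169–186 (1992)
20. McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika **17**, 179–184 (1970)
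21. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. **20**, 485–502 (2009)
22. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: Proceedings of SODA 2010, pp. 1065–1075 (2010)
23. Peng, J.M., Yuan, Y.X.: Optimality conditions for the minimization of a quadratic with two quadratic constraints. SIAM J. Optim. **7**, 579–594 (1997)
24. Safey El Din, M., Schost, É.: Bit complexity for multi-homogeneous polynomial system solving. Application to polynomial minimization. J. Symb. Comput. **87**, 176–206 (2018)
25. Sakaue, S., Nakatsukasa, Y., Takeda, A., Iwata, S.: Solving generalized CDT problems via two-parameter eigenvalues. SIAM J. Optim. **26**, 1669–1694 (2016)
26. Williams, R.: On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In: Proceedings of SODA 2018, pp. 1207–1215 (2018)
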